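\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title[Error bound exponents for variational inequalities]{The asymptotic size of error bound exponents for polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Variational inequality, Regularized gap function, Error bound, {\L}ojasiewicz exponent, Polynomial}
\subjclass{90C33, 90C26, 14P10, 49J52}

\begin{document}

\begin{abstract}
Consider variational inequalities in $\R^n$ with polynomial data of degree at most $d$ and possibly nonconvex constraint sets. Let $\mathscr L(n,d)$ be the optimal power $L$ for which the regularized gap function always dominates, on compact feasible sets, a multiple of the $L$-th power of the distance to its feasible zeros. We prove that $\log\mathscr L(n,d)\sim n^2\log d$ as $n,d\to\infty$. The upper bound needs no constraint qualification and is independent of the number of constraints. The lower bound holds already for strongly monotone affine maps. We also obtain lower bounds of order $d^{\,n^2/2-O(n)}$, for fixed $n$ and large $d$, in two restricted settings: for sets defined by one regular inequality, and for a single monotone linear problem and all positive regularization parameters at once.
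\end{abstract}

\maketitle

\section{Introduction}

Let $F\colon\R^n\to\R^n$ be a polynomial map and let
$$\Omega:=\{x\in\R^n : g_i(x)\le0,\ i=1,\dots,r,\ \ h_j(x)=0,\ j=1,\dots,s\}$$
be a nonempty set defined by polynomials. The {\em variational inequality} with these data asks for a point $x\in\Omega$ with
\begin{equation}\label{VI}
\langle F(x),y-x\rangle\ge0\quad\text{for all}\quad y\in\Omega.\tag{VI}
\end{equation}
We write $\mathrm{SOL}$ for its solution set, and say that the problem has {\em degree at most $d$} if $F$ and all the $g_i,h_j$ do.

The quality of an approximate solution is commonly measured by the {\em regularized gap function} of Auchmuty \cite{Auchmuty} and Fukushima \cite{Fukushima},
$$\psi(x):=\max_{y\in\Omega}\phi(x,y),\qquad \phi(x,y):=\langle F(x),x-y\rangle-\frac\rho2\|x-y\|^2,$$
where $\rho>0$. We also allow $\rho=0$, which gives the classical gap function; {\em in that case $\Omega$ is always assumed compact}. The function $\psi$ is nonnegative on $\Omega$. The set
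$$\Z:=\{x\in\Omega:\psi(x)=0\}$$
contains $\mathrm{SOL}$, with equality if $\rho=0$ or $\Omega$ is convex; see \cite[Chapter 10]{FP}. When $\Z\neq\emptyset$, we call $L\ge1$ {\em admissible} if for every compact set $K\subset\R^n$ there is $c>0$ such that
\begin{equation}\label{EB}
c\,\dist(x,\Z)^L\le\psi(x)\quad\text{for all}\quad x\in\Omega\cap K.
\end{equation}
Such error bounds justify stopping rules based on $\psi$, and the size of $L$ determines how much these rules guarantee.

If $\rho>0$, $\Omega$ is convex and $F$ is strongly monotone, then $L=2$ is admissible; see \cite{NgTan,WFM}, and \cite{LMY} for related results without monotonicity. General polynomial data were treated by Dinh and Ph\d{a}m \cite{DP}, building on \cite{DK,LMNP}. Under the Mangasarian--Fromovitz constraint qualification (MFCQ), they proved that
\begin{equation}\label{DPbound}
L=(d+2)(3d+3)^{n(n+3)+(r+s)(n+2)-1}
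\end{equation}
is admissible for $\rho>0$. For convex $\Omega$ they lowered the power of $3d+3$ to $2(n+r+s)-1$. They closed their paper by asking for better exponents in the general case.

The term $n^2$ in \eqref{DPbound} comes from an application of Carath\'eodory's theorem, and one might expect a better proof to remove it. For finite systems of polynomial inequalities, the bounds of \cite{Kollar,LMP} have powers linear in the numbers of variables and constraints. The standard extremal examples give only $d^n$, and for convex polynomial systems $d^n$ was recently shown to be exact \cite{Convex}. Basu and Mohammad-Nezhad \cite{BM} proved a general {\L}ojasiewicz inequality that is independent of the number of polynomials. Applied directly to \eqref{EB} after quantifier elimination, it gives $L=d^{O(n^3)}$, while the lower bound recorded in \cite{BM} is again $d^n$.

We show that the term $n^2$ is necessary, and we determine its coefficient. Fix $\rho\ge0$, and let $\mathscr L(n,d)$ be the infimum of the numbers that are admissible for every problem in $\R^n$ of degree at most $d$ with $\Z\ne\emptyset$. Theorems \ref{T41} and \ref{T51} give, for $n\ge5$ and $d\ge2$,
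\begin{equation}\label{main}
\big((d-1)d^{\,n-5}+1\big)^{n-3}\ \le\ \mathscr L(n,d)\ \le\ 2(4d+3)^{n(n+3)}.
\end{equation}
In particular,
$$\lim_{n,d\to\infty}\frac{\log\mathscr L(n,d)}{n^2\log d}=1,$$
and quadratic constraints can already force $L>2^{(n-3)(n-5)}$. For $\rho>0$ the examples have strongly monotone affine maps $F$. Thus dropping convexity of $\Omega$ can by itself raise the exponent from $2$ to the left-hand side of \eqref{main}.

These examples violate (MFCQ), and they are built for a prescribed $\rho$. Either feature can be removed at the cost of a factor $1/2$ in the coefficient of $n^2$.
\begin{itemize}
\item For each $\rho>0$, $n\ge3$ and $d\ge2n+2$, one inequality satisfying (MFCQ) can force $L>(\lfloor d/2\rfloor-n+1)^{(n-1)(n-2)/2}$ (Theorem \ref{T52}). So a power quadratic in $n$ is unavoidable under the hypotheses of \cite{DP}.
\item For $n\ge6$ and $d\ge4$, there is a problem with a skew-symmetric linear map for which, for {\em every} $\rho>0$, we have $\Z=\mathrm{SOL}$ and all admissible $L$ exceed $2(d-2)^{(n-4)(n-5)/2}$ (Theorem \ref{T53}).
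\end{itemize}
All these bounds apply also to the nonsmooth {\L}ojasiewicz gradient inequality for $\psi$.

The lower bounds start from the classical chains $x_{i+1}=x_i^d$ (see \cite{BM,Kollar}), in which each coordinate is used once and contributes one factor $d$. A nonconvex set can have about $n$ pieces competing in the maximum that defines $\psi$. We let each piece carry a whole chain, all in the same coordinates, and we compose the chains. For \eqref{main}, the key step is to multiply the intermediate terms of each chain by a common small factor, so that the chains do not disturb one another.

Section \ref{S2} collects the tools. The gradient inequality is proved in Section \ref{S3} and the error bound in Section \ref{S4}. Section \ref{S5} contains the three constructions.

\section{Preliminaries}\label{S2}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$-norm, $\mathbb B_\delta(x)$ for a closed Euclidean ball, and $[a]_+:=\max\{a,0\}$.

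\subsection{Normal cones and subdifferentials}

A vector $v$ is a {\em proximal normal} to $\Omega$ at $y\in\Omega$ if, for some $C\ge0$,
$$\langle v,z-y\rangle\le C\|z-y\|^2\quad\text{for all}\quad z\in\Omega.$$
The {\em limiting normal cone} $N(\Omega,y)$ consists of the limits of proximal normals at points of $\Omega$ tending to $y$. Recall that (MFCQ) holds on $\Omega$ if at each point of $\Omega$ the vectors $\nabla h_j$ are linearly independent, and some vector orthogonal to them has negative scalar product with the gradient of every active $g_i$. In that case $N(\Omega,y)$ is the usual multiplier cone, which is the cone used in \cite{DP}; see \cite[Chapter 6]{RW}.

The Clarke subdifferential is denoted by $\partial^\circ$. If $f$ is Lipschitz near a local minimizer $z$ of $f$ on $\Omega$, then by \cite[Theorem 8.15]{RW}
\begin{equation}\label{Fermat}
0\in\partial^\circ f(z)+N(\Omega,z).
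\end{equation}

Put $\Omega(x):=\{y\in\Omega:\phi(x,y)=\psi(x)\}$. For $\rho>0$ this is the set of points of $\Omega$ nearest to $x-F(x)/\rho$. Hence, for all $\rho\ge0$, the sets $\Omega(x)$ are nonempty, compact and locally uniformly bounded. By \cite[Theorem 2.1]{Clarke}, $\psi$ is locally Lipschitz and
\begin{equation}\label{Clarke}
\partial^\circ\psi(x)=\operatorname{co}\{\nabla_x\phi(x,y):y\in\Omega(x)\}.
\end{equation}

\subsection{Semialgebraic geometry}

We use the Tarski--Seidenberg theorem, semialgebraic choice, cell decomposition, and the following standard facts \cite{BCR,vdD}.
\begin{enumerate}[(S1)]
\item A semialgebraic function of $t\in(0,1)$ either vanishes near $0$, or is asymptotic to $at^q$ as $t\to0^+$, with $a\ne0$ and $q\in\mathbb Q$.
\item Let $u(t,\epsilon)$ be a semialgebraic map on a subset of $\R^2$. There is $N_0$ such that, for every $\epsilon$, the domain of $u(\cdot,\epsilon)$ is a union of at most $N_0$ points and open intervals, and on each of these intervals $u(\cdot,\epsilon)$ is $C^1$ with monotone coordinates.
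\item If $S\ne\emptyset$ is semialgebraic, then $\dim(\overline S\setminus S)<\dim S$.
\end{enumerate}

\begin{lemma}\label{L21}
Let $m\colon(0,1)^2\to[0,1]$ be semialgebraic. For all but finitely many $t\in(0,1)$, the limit of $m(t',\epsilon)$ as $(t',\epsilon)\to(t,0)$ exists.
\end{lemma}

\begin{proof}
By cell decomposition, for all but finitely many $t$ the function $m$ is continuous on $(t-\delta,t+\delta)\times(0,\delta)$ when $\delta$ is small. For such $t$, its cluster values at $(t,0)$ form an interval $I_t$. The set $\{(t,0)\}\times I_t$ lies in the frontier of the graph of $m$, which has dimension at most one by (S3). So only finitely many $I_t$ contain more than one point.
\end{proof}

\section{The gradient inequality without constraint qualifications}\label{S3}

In this section and the next, the problem has degree at most $d\ge1$, and
\begin{equation}\label{M}
M:=\begin{cases}2n&\text{if $\rho>0$ and $\Omega$ is convex},\\ n(n+3)&\text{otherwise}.\end{cases}
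\end{equation}

\begin{theorem}\label{T31}
Let $L:=2(4d+3)^M$ and $\bar x\in\Omega$. There are $c,\delta>0$ such that, for all $x\in\Omega\cap\mathbb B_\delta(\bar x)$,
\begin{equation}\label{GI}
\dist\big(0,\partial^\circ\psi(x)+N(\Omega,x)\big)\ge c\,|\psi(x)-\psi(\bar x)|^{1-1/L}.
\end{equation}
\end{theorem}

The proof has three parts.
\begin{enumerate}[(1)]
\item As in \cite{DP,LMNP}, we lift $\psi$ to a function of $x$ and several maximizers. Penalties take the place of Lagrange multipliers, so the constraints cost no variables.
\item We bound the algebraic degree of the least squared slope on a level set of the lifted function. This bound survives as the penalty tends to infinity.
\item We show that the limiting slope has order less than one. The degree bound then keeps this order at a definite distance from one.
\end{enumerate}
Curves of least slope, and the use of degrees to bound their exponents, come from \cite{Kurdyka,DK}.

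\begin{definition}
A function $m\colon S\to\R$, where $S\subset\R^a$, has {\em algebraic degree at most $B$} if there are finitely many nonzero real polynomials $Q(t,Y)$, each of degree at most $B$ in $Y$, such that for every $t\in S$ one of them vanishes at $(t,m(t))$.
\end{definition}

The property is clearly inherited by a function that agrees at each point with one of finitely many functions having it.

\begin{lemma}\label{L31}
\begin{enumerate}[\rm(i)]
\item If $m\colon S\times(0,1)\to\R$ has algebraic degree at most $B$ and $m_0(t):=\lim_{\epsilon\to0}m(t,\epsilon)$ exists and is finite for all $t\in S$, then $m_0$ has algebraic degree at most $B$.
\item If $m\colon(0,1)\to\R$ has algebraic degree at most $B$ and $m(t)\sim at^q$ as $t\to0^+$, with $a\ne0$, then $q$ is a fraction with denominator at most $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Divide each polynomial $Q(t,\epsilon,Y)$ by the largest possible power of $\epsilon$. Then $Q(t,0,Y)$ is a nonzero polynomial. For fixed $t$, one $Q$ vanishes at $(t,\epsilon,m(t,\epsilon))$ along a sequence $\epsilon\to0$, so $Q(t,0,m_0(t))=0$.

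(ii) One $Q$ vanishes at $(t,m(t))$ along a sequence $t\to0$. The least value of $i+qj$ over its monomials $t^iY^j$ must therefore be attained twice. This gives $q=(i-i')/(j'-j)$ with $0<|j'-j|\le B$.
\end{proof}

The next proof uses a deformation by pure powers, a standard device in effective real algebraic geometry; compare \cite{BPR,JPT}.

\begin{lemma}\label{L32}
Let $\ell\ge2$, and let $f\ge0$ and $q_1,\dots,q_l$ be polynomials in $(t,u)\in\R^a\times\R^M$, with $\deg_uf\le2\ell$, $\deg_uq_i\le\ell$ and $q_1=\|u\|^2-R^2$. Then
$$m(t):=\min\{f(t,u):q_i(t,u)\le0,\ i=1,\dots,l\},$$
defined where the constraints are consistent, has algebraic degree at most $B:=(2\ell+1)^M$.
\end{lemma}

\begin{proof}
For $\gamma\in(0,1)$, let $m(t,\gamma)$ be the minimum over $u\in\R^M$ of the coercive $C^1$ function
$$f+\gamma^{-1}\sum_i[q_i]_+^2+\gamma\sum_{j=1}^Mu_j^{2\ell+2}.$$
Fix $t$ and let $\gamma\to0$. Evaluation at a constrained minimizer gives $\limsup m(t,\gamma)\le m(t)$. Hence $\sum_i[q_i]_+^2=O(\gamma)$ at the penalized minimizers. These are therefore bounded and have feasible cluster points, and so $m(t,\gamma)\to m(t)$.

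At a penalized minimizer let $I:=\{i:q_i>0\}$. Then $m(t,\gamma)$ is a critical value, with respect to $u$, of
$$P_I:=f+\gamma^{-1}\sum_{i\in I}q_i^2+\gamma\sum_ju_j^{2\ell+2}\in A[u],\qquad A:=\R[t,\gamma,\gamma^{-1}].$$
Let $J$ be the ideal generated by the $\partial P_I/\partial u_j$. Modulo $J$, each $u_j^{2\ell+1}$ is a polynomial of smaller total degree in $u$. So $A[u]/J$ is generated as an $A$-module by the $B$ monomials with all exponents at most $2\ell$. The Cayley--Hamilton theorem, applied to multiplication by $P_I$, gives a monic $Q_I\in A[Y]$ of degree $B$ with $Q_I(P_I)\in J$. Thus $Q_I$ vanishes at every critical value of $P_I$.

There are finitely many sets $I$. After clearing powers of $\gamma$, we see that $m(t,\gamma)$ has algebraic degree at most $B$. Lemma \ref{L31}(i) finishes the proof.
\end{proof}

The function
$$p(z):=\sum_{i=1}^r[g_i(z)]_+^2+\sum_{j=1}^sh_j(z)^2$$
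is $C^1$ and vanishes exactly on $\Omega$. The following familiar penalty argument replaces the constraint qualification.

\begin{lemma}\label{L33}
If $y\in\Omega$ and $v\in N(\Omega,y)$, there are points $y_\epsilon$, $\epsilon>0$, with
$$y_\epsilon\to y,\qquad \epsilon^{-1}p(y_\epsilon)\to0,\qquad \epsilon^{-1}\nabla p(y_\epsilon)\to v\qquad\text{as }\epsilon\to0.$$
\end{lemma}

\begin{proof}
The assertion says that the distance from $(y,0,v)$ to the graph of $\epsilon^{-1}(p,\nabla p)$ tends to zero. The pairs $(y,v)$ with this property form a closed set, so we may assume that $v$ is a proximal normal, with constant $C$. Put
$$H(z):=(C+1)\|z-y\|^2-\langle v,z-y\rangle,$$
and let $y_\epsilon$ minimize $H+\epsilon^{-1}p$ on $\R^n$. Then $H(y_\epsilon)+\epsilon^{-1}p(y_\epsilon)\le0$. Hence the $y_\epsilon$ are bounded, and each cluster point $z$ as $\epsilon\to0$ satisfies $z\in\Omega$ and $H(z)\le0$. Since $H(z)\ge\|z-y\|^2$ on $\Omega$, we get $y_\epsilon\to y$. Finally, $0\le\epsilon^{-1}p(y_\epsilon)\le-H(y_\epsilon)\to0$ and $\epsilon^{-1}\nabla p(y_\epsilon)=-\nabla H(y_\epsilon)\to v$.
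\end{proof}

\begin{proof}[Proof of Theorem \ref{T31}]
{\em Step 1: the lifted function.} In the first case of \eqref{M}, every $\Omega(x)$ is a singleton, and we put $k:=1$. Otherwise put $k:=n+1$. Write
$$u=(x,y^1,\dots,y^k,\lambda_1,\dots,\lambda_{k-1})\in\R^M,\qquad\lambda_k:=1-\sum_{i<k}\lambda_i,$$
and define
$$P_\epsilon(u):=\sum_{i=1}^k\lambda_i\big(\phi(x,y^i)-\epsilon^{-1}p(y^i)\big)+\epsilon^{-1}p(x)-\psi(\bar x).$$
Choose $R$ so that $\|u\|<R$ whenever $x\in\mathbb B_1(\bar x)$, all $y^i\in\Omega(x)$ and all $\lambda_i\ge0$. For $(t,\epsilon)\in(0,1)^2$ let
$$m(t,\epsilon):=\min\Big(\{1\}\cup\big\{\|\nabla P_\epsilon(u)\|^2:\|u\|\le R,\ |P_\epsilon(u)|=t\big\}\Big).$$
This function is bounded and semialgebraic. So $m(t):=\lim_{\epsilon\to0}m(t,\epsilon)$ exists and is semialgebraic.

{\em Step 2: the degree of $m$.} Cover $\R^M$ by the finitely many closed sets on which each $g_i(x)$ and each $g_i(y^j)$ has a prescribed weak sign. On each such set, $P_\epsilon$ and $\nabla P_\epsilon$ agree with a polynomial in $(u,\epsilon^{-1})$ and its $u$-gradient. This polynomial has degree at most $\ell:=2d+1$ in $u$.

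Apply Lemma \ref{L32}, with parameters $(t,\epsilon^{-1})$, to each of these sets and each of the equations $P_\epsilon=\pm t$, written as two inequalities. After clearing powers of $\epsilon$, we find that $m(t,\epsilon)$ has algebraic degree at most $B:=(4d+3)^M$. By Lemma \ref{L31}(i), so does $m(t)$.

{\em Step 3: the order of $m$.} On the set where $m(t,\epsilon)<1$, choose a minimizer $u(t,\epsilon)$ semialgebraically. On each interval given by (S2), differentiation of $|P_\epsilon(u(t,\epsilon))|=t$ yields
$$1\le m(t,\epsilon)^{1/2}\,\|\partial_tu(t,\epsilon)\|.$$
The coordinates of $u$ are monotone there and bounded by $R$. Therefore
$$\int_0^1m(t,\epsilon)^{-1/2}\,dt\le1+2RMN_0\quad\text{for all }\epsilon.$$
By Fatou's lemma, $m(t)^{-1/2}$ is integrable on $(0,1)$. Thus (S1) gives $m(t)\sim at^q$ with $a>0$ and $q<2$, and Lemma \ref{L31}(ii) improves this to $q\le2-1/B$. Together with Lemma \ref{L21}, this provides $c>0$ and $t_0\in(0,1)$ such that
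\begin{equation}\label{limit}
\lim_{(t',\epsilon)\to(t,0)}m(t',\epsilon)=m(t)\ge c^2t^{2-1/B}\quad\text{for }0<t<t_0.
\end{equation}

{\em Step 4: return to $\psi$.} Choose $\delta\le1$ so that $|\psi-\psi(\bar x)|<t_0$ on $\mathbb B_\delta(\bar x)$. Let $x\in\Omega\cap\mathbb B_\delta(\bar x)$ and $w\in\partial^\circ\psi(x)+N(\Omega,x)$. We may assume that $t:=|\psi(x)-\psi(\bar x)|>0$. By \eqref{Clarke} and Carath\'eodory's theorem,
$$w=\sum_{i=1}^k\lambda_i\nabla_x\phi(x,y^i)+v$$
with convex weights $\lambda_i$, points $y^i\in\Omega(x)$ and $v\in N(\Omega,x)$. For $z\in\Omega$,
$$0\ge\phi(x,z)-\phi(x,y^i)=\langle\nabla_y\phi(x,y^i),z-y^i\rangle-\frac\rho2\|z-y^i\|^2,$$
so $\nabla_y\phi(x,y^i)\in N(\Omega,y^i)$.

Apply Lemma \ref{L33} to $(x,v)$ and to each pair $(y^i,\nabla_y\phi(x,y^i))$. Keeping the weights fixed, we obtain points $u_\epsilon$ with $\|u_\epsilon\|\le R$ for small $\epsilon$, and
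$$|P_\epsilon(u_\epsilon)|\to t,\qquad\nabla P_\epsilon(u_\epsilon)\to(w,0,\dots,0).$$
Here the derivatives in the weights tend to zero because all $\phi(x,y^i)$ equal $\psi(x)$. Now \eqref{limit} gives $\|w\|^2\ge c^2t^{2-1/B}$, which is \eqref{GI} with $L=2B$.
\end{proof}

\section{Error bounds without constraint qualifications}\label{S4}

The passage from a gradient inequality to an error bound is standard; compare \cite[Section 4]{DP}. We record it for arbitrary exponents, since it also carries the lower bounds of Section \ref{S5} over to \eqref{GI}.

\begin{lemma}\label{L41}
Let $\bar x\in\Z$ and $L\ge1$. If \eqref{GI} holds on $\Omega\cap\mathbb B_\delta(\bar x)$, then
$$\frac c{2L}\dist(x,\Z)\le\psi(x)^{1/L}\quad\text{for all}\quad x\in\Omega\cap\mathbb B_{\delta/2}(\bar x).$$
\end{lemma}

\begin{proof}
Suppose that $\Delta:=\dist(x,\Z)>0$, and put $a:=2\psi(x)^{1/L}/\Delta$. Ekeland's principle \cite{Ekeland} gives $z\in\Omega$ with $\|z-x\|\le\Delta/2$ that minimizes $\psi^{1/L}+a\|\cdot-z\|$ on $\Omega$. Then $\psi(z)>0$ and $z\in\mathbb B_\delta(\bar x)$. By \eqref{Fermat} and the sum and chain rules,
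$$\dist\big(0,\partial^\circ\psi(z)+N(\Omega,z)\big)\le aL\,\psi(z)^{1-1/L}.$$
Comparison with \eqref{GI} gives $c\le aL$, as required.
\end{proof}

\begin{theorem}\label{T41}
If $\Z\ne\emptyset$, then $L=2(4d+3)^{n(n+3)}$ is admissible. If in addition $\rho>0$ and $\Omega$ is convex, then $L=2(4d+3)^{2n}$ is admissible.
\end{theorem}

\begin{proof}
Let $L=2(4d+3)^M$. Near each point of $\Z$, inequality \eqref{EB} follows from Theorem \ref{T31} and Lemma \ref{L41}. Near any other point of $\Omega$, the function $\psi$ is bounded away from zero. Finitely many such neighbourhoods cover $\Omega\cap K$, so $L$ is admissible. Any larger number is then admissible too.
\end{proof}

\begin{remark}
The gain over \eqref{DPbound} is the removal of (MFCQ) and of $r$ and $s$. The base $4d+3$ is larger than $3d+3$, so \eqref{DPbound} can still be the smaller number when it applies and there are few constraints.
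\end{remark}

\section{Lower bounds for the exponents}\label{S5}

\begin{definition}
A problem has a {\em flat arc of order $E$} if $0\in\Z$ and there are points $x(t)\in\Omega$, defined for small $t>0$, such that as $t\to0^+$
$$x(t)\to0,\qquad\dist(x(t),\Z)\ge t,\qquad\psi(x(t))=O(t^E).$$
\end{definition}

In this situation every admissible $L$ is at least $E$. By Lemma \ref{L41}, so is every $L\ge1$ for which \eqref{GI} holds near $\bar x=0$.

The first two constructions use the same map. Multiplying $F$ and $\rho$ by a common positive number multiplies $\psi$ by that number, so for a prescribed parameter we may assume $\rho\in\{0,4\}$. Write
$$x=(\xi,\sigma,\tau),\quad y=(\eta,\sigma',\tau')\quad\text{in }\R^{n-2}\times\R\times\R.$$
For a large constant $\kappa>4$, put
\begin{equation}\label{F}
F(x):=\rho x+(-2\xi,0,\kappa),\qquad\theta(x):=\kappa\tau+\frac\rho2\|x\|^2.
\end{equation}
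The map $F$ is affine, and strongly monotone when $\rho=4$. Expanding $\phi$ gives $\phi(x,y)=\theta(x)-\theta(y)+2\langle\xi,\eta-\xi\rangle$. Hence, for any $\Omega$,
\begin{equation}\label{psi}
\psi(x)=\theta(x)-2\|\xi\|^2+\chi(\xi),\qquad\chi(\xi):=\max_{y\in\Omega}\{2\langle\xi,\eta\rangle-\theta(y)\}.
\end{equation}

\subsection{The general case}

\begin{theorem}\label{T51}
Let $\rho\ge0$, $n\ge5$ and $d\ge2$. There is a problem in $\R^n$ of degree at most $d$, with $\Omega$ compact and $F$ affine, that has a flat arc of order
$$\big((d-1)d^{\,n-5}+1\big)^{n-3}.$$
If $\rho>0$, the map $F$ is strongly monotone.
\end{theorem}

\begin{proof}
Put $k:=n-3\ge2$ and $D:=(d-1)d^{k-2}$. We use the map \eqref{F}.

{\em Step 1: a curve.} Consider the following system of degree at most $d$ in $(w_0,\dots,w_{k-1})\in\R^k$:
\begin{equation}\label{curve}
\begin{gathered}
0\le w_i\le w_0\le1\quad(1\le i\le k-1),\\
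w_{i+1}w_0^{d-1}=w_i^d\quad(1\le i\le k-2),\qquad w_0^d=w_{k-1}^{d-1}.
\end{gathered}
\end{equation}
If $w_0=0$, then all $w_i$ vanish. If $w_0>0$ and $\beta:=w_1/w_0$, then $w_i=w_0\beta^{d^{i-1}}$ for $i\ge1$, and the last equation reads $w_0=\beta^D$. The solutions are therefore exactly
$$w_0(\beta)=\beta^D,\qquad w_i(\beta)=\beta^{D+d^{i-1}}\quad(i\ge1),\qquad0\le\beta\le1.$$
Note that $0\le w_i(\beta)\le w_1(\beta)=\beta^{D+1}$ for all $i\ge1$.

{\em Step 2: $k$ copies of the curve.} Let $b_1,\dots,b_k$ be the standard basis of $\R^k$. We use the conventions $b_{k+1}:=0$ and, for $u\in\R^k$, $u_{k+1}:=0$. For $1\le j\le k$, list the indices other than $j$ as $\pi_j(1),\dots,\pi_j(k-1)$, and define
\begin{align*}
\zeta_j(\beta)&:=-b_{j+1}+w_0(\beta)b_j+\sum_{i=1}^{k-1}w_i(\beta)b_{\pi_j(i)},\\
f_j(u)&:=\max_{0\le\beta\le1}\big\{\langle u,\zeta_j(\beta)\rangle-\beta^{D+1}\big\}.
\end{align*}
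Clearly $f_j(0)=0$. The expression in braces differs from $-u_{j+1}+u_j\beta^D-\beta^{D+1}$ by at most $\|u\|_1\beta^{D+1}$. Taking $\beta>0$ small, we see that $u_j>0$ and $f_j(u)\le0$ imply $u_{j+1}>0$. Since $u_{k+1}=0$,
\begin{equation}\label{a1}
\max_jf_j(u)\le0\quad\Longrightarrow\quad u_1\le0.
\end{equation}
Moreover, $u_j\beta^D-\frac12\beta^{D+1}$ is positive only if $\beta<2u_j$. Hence
\begin{equation}\label{b1}
f_j(u)\le-u_{j+1}+2^Du_j^{D+1}\quad\text{if }u_j\ge0\text{ and }\|u\|_1\le\tfrac12.
\end{equation}

{\em Step 3: the constraint set.} Write $\xi=(u,v)\in\R^k\times\R$ and let $a:=(0,\frac12)\in\R^k\times\R$. Define compact subsets of $\R^{k+1}\times\R$ by
\begin{align*}
S_0&:=\{(\eta,\|\eta\|^2):\|\eta\|\le1\},\\
S_j&:=\big\{\big((\tfrac12\zeta_j(\beta),-\tfrac12),\,\beta^{D+1}\big):0\le\beta\le1\big\}\qquad(1\le j\le k),\\
S_{k+1}&:=\{(\eta,\tfrac12\|\eta-a\|^2):\|\eta-a\|\le2\}.
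\end{align*}
Let $\Omega$ be the union of the compact sets
$$\Omega_j:=\{y=(\eta,j,\tau'):|\tau'|\le1,\ (\eta,\theta(y))\in S_j\},\qquad0\le j\le k+1.$$
For large $\kappa$, the map $y\mapsto(\eta,\theta(y))$ is a homeomorphism of $\Omega_j$ onto $S_j$. Indeed, $\theta$ is strictly increasing in $\tau'\in[-1,1]$, and its range there covers all the required values.

Each $\Omega_j$ is defined in the hyperplane $\sigma'=j$ by inequalities $g\le0$ of degree at most $d$. For $1\le j\le k$, the numbers $w_i$ are affine functions of $\eta$, and the conditions are \eqref{curve}, $\eta_{k+1}=-\frac12$, $|\tau'|\le1$ and $\theta(y)=w_1$. For the other two sets the conditions are at most quadratic.

Take a box containing $\Omega$ in which $0\le\sigma'\le k+1$, and let $A$ bound the absolute values of all these polynomials $g$ on the box. Inside the box, $\Omega$ is defined by
$$(\sigma'-j)(\sigma'-j-1)\ge0\qquad(0\le j\le k),$$
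together with $g(y)\le A(\sigma'-j)^2$ for every $j$ and every constraint $g$ of $\Omega_j$. The first group makes $\sigma'$ an integer. At $\sigma'=j$, the second group imposes exactly the constraints of $\Omega_j$. Thus the problem has degree at most $d$.

{\em Step 4: the arc.} For $\|\xi\|\le1$, the maximum of $2\langle\xi,\eta\rangle-\theta(y)$ is $\|\xi\|^2$ on $\Omega_0$, it is $f_j(u)-v$ on $\Omega_j$ for $1\le j\le k$, and it is $v+2\|\xi\|^2$ on $\Omega_{k+1}$. So \eqref{psi} gives, for $x\in\Omega_0$,
$$\psi(x)=\max\{0,\ \omega,\ f_1(u)-\omega,\ \dots,\ f_k(u)-\omega\},\qquad\omega:=v+\|\xi\|^2.$$
In particular $0\in\Z$. If $x\in\Z\cap\Omega_0$, then $f_j(u)\le\omega\le0$ for all $j$, and $u_1\le0$ by \eqref{a1}.

Define $x(t)\in\Omega_0$ by
$$u_1:=t,\qquad u_{j+1}:=2^Du_j^{D+1}\quad(1\le j<k),$$
with $v$ the root near $0$ of $v+v^2+\|u\|^2=0$. Then $\omega=0$ and $x(t)\to0$. The other sets $\Omega_j$ are at distance at least $1$ from $\Omega_0$, so $\dist(x(t),\Z)\ge t$. Finally, \eqref{b1} gives
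$$\psi(x(t))\le2^Du_k^{D+1}=O\big(t^{(D+1)^k}\big),$$
as required.
\end{proof}

Together with Theorem \ref{T41}, this proves \eqref{main}.

\subsection{One regular constraint}

The curve \eqref{curve} is in general singular at the origin. In the next construction each chain instead uses only the coordinates that come later in the composition. This keeps the boundary smooth, but halves the average length of a chain.

\begin{theorem}\label{T52}
Let $\rho>0$, $n\ge3$, $d\ge2n+2$, and put $e:=\lfloor d/2\rfloor-n+1$. There are a strongly monotone affine map $F$ and a polynomial $g$ on $\R^n$ of degree at most $d$, with $\nabla g\ne0$ on $g^{-1}(0)$, such that the problem on $\Omega:=\{g\le0\}$ has a flat arc of order
$$\prod_{i=1}^{n-2}(e^i+1)\ >\ e^{(n-1)(n-2)/2}.$$
\end{theorem}

\begin{proof}
We take $\rho=4$ and the map \eqref{F}. Put $k:=n-2$, and note that $e\ge2$.

{\em Step 1: the competing pieces.} Let $Q_0(\eta):=\|\eta\|^2$. For $1\le j\le k$, put $l:=k-j$ and use the abbreviations
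$$w_0:=\eta_j,\qquad w_i:=-1-\eta_{j+i}\quad(1\le i\le l),\qquad z:=w_l^e.$$
Define
\begin{align*}
Q_j(\eta)&:=\sum_{i<j}\eta_i^2+(w_0-z)^2+z^2+\sum_{i=1}^l(w_i-w_{i-1}^e)^2,\\
f_j(\xi)&:=\max_{\eta\in\R^k}\{2\langle\xi,\eta\rangle-Q_j(\eta)\}-\|\xi\|^2.
\end{align*}
The polynomial $Q_j$ has degree at most $2e$ and a unique zero, at which $w=0$. The inequalities $|w_l|^e\le\sqrt{Q_j}$ and $|w_{i-1}|^e\le|w_i|+\sqrt{Q_j}$ give $\|\eta\|\le C(1+\sqrt{Q_j(\eta)})$. So the maximizers exist, are bounded for $\|\xi\|\le1$, and satisfy $w\to0$ as $\xi\to0$. Also $f_j(0)=0$. Completing squares, we obtain
$$f_j(\xi)=\max_w\Big\{V(w)-\sum_{i=1}^l\xi_{j+i}(2+2w_i+\xi_{j+i})\Big\},$$
where
$$V(w):=2\xi_jz-z^2-(w_0-z-\xi_j)^2-\sum_{i=1}^l(w_i-w_{i-1}^e)^2.$$

Suppose that $\|\xi\|<1$ and that $j$ is the largest index with $\xi_j>0$. The choice $w_i=\xi_j^{e^i}$ gives $0<z<\xi_j$ and $f_j(\xi)\ge2z(\xi_j-z)>0$. Therefore
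\begin{equation}\label{a2}
\|\xi\|<1\ \text{ and }\ \max_jf_j(\xi)\le0\quad\Longrightarrow\quad\xi_1\le0.
\end{equation}

We next show that, for a constant $C_0>0$ and all small $\xi$ with nonnegative coordinates,
\begin{equation}\label{b2}
f_j(\xi)\le-\xi_{j+1}+C_0\,\xi_j^{\,e^{k-j+1}+1},\qquad\xi_{k+1}:=0.
\end{equation}
At a maximizer $|w_i|\le\frac12$, so $f_j(\xi)\le V(w)-\xi_{j+1}$. We may assume $V(w)>0$. Then $0<z<2\xi_j$, and each square in $V$ is at most $\Delta^2$, where $\Delta:=\sqrt{2\xi_jz}\le2\xi_j\le1$. Hence $|w_0|\le5\xi_j$ and $|w_i|\le|w_{i-1}|^e+\Delta$. By induction, $|w_i|\le C_1(\xi_j^{e^i}+\Delta)$ for a constant $C_1$. Since $e\ge2$,
$$z=w_l^e\le C_2\big(\xi_j^{e^{l+1}}+\Delta^2\big)=C_2\xi_j^{e^{l+1}}+2C_2\xi_jz.$$
For small $\xi_j$ this gives $z\le2C_2\xi_j^{e^{l+1}}$. As $V(w)\le2\xi_jz$, inequality \eqref{b2} follows.

{\em Step 2: a single inequality.} Let $\ell_0,\dots,\ell_k$ be the Lagrange interpolation polynomials for the nodes $0,\dots,k$. We have Hermite's identity
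$$\sum_{j=0}^k\ell_j(\sigma)^2\big(1-2\ell_j'(j)(\sigma-j)\big)=1,$$
because the left side has degree at most $2k+1$, and has value $1$ and derivative $0$ at every node. For a large constant $A$ put
$$H_j(\sigma):=\ell_j(\sigma)^2\big(1-2\ell_j'(j)(\sigma-j)+A(\sigma-j)^2\big).$$
Then $H_j\ge0$ and $\sum_jH_j\ge1$ on $\R$. Also $H_j(j)=1$, and $H_j$ vanishes at the other nodes. Since $\ell_0(\sigma)^2(1-2\ell_0'(0)\sigma)=1+O(\sigma^2)$, we have $H_0\ge1$ near $0$ when $A$ is large. Define
$$Q(\xi,\sigma):=\sum_{j=0}^kH_j(\sigma)Q_j(\xi),\qquad g(x):=Q(\xi,\sigma)-\theta(x).$$
Then $\deg g\le2k+2+2e\le d$.

At a critical point of $g$ we have $\tau=-\kappa/4$, and $(\xi,\sigma)$ is a critical point of $G:=Q-2\|\xi\|^2-2\sigma^2$. There $g=G+\kappa^2/8$. The polynomial $G$ does not depend on $\kappa$ and has finitely many critical values. So $\nabla g\ne0$ on $g^{-1}(0)$ for large $\kappa$.

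{\em Step 3: the arc.} Every $y\in\Omega$ satisfies $\theta(y)\ge Q(\eta,\sigma')\ge\min_jQ_j(\eta)$. Conversely, if $\kappa$ is large, then for all $j$ and all $\eta$ in a given bounded set there is $\tau'$ with $\theta(\eta,j,\tau')=Q_j(\eta)$, and this point lies in $\Omega$. It follows from \eqref{psi} that, for $\|\xi\|\le1$,
$$\psi(x)=\big(\theta(x)-\|\xi\|^2\big)+\max\{0,f_1(\xi),\dots,f_k(\xi)\}.$$
For $x\in\Omega$ near $0$ we have $\theta(x)\ge H_0(\sigma)\|\xi\|^2\ge\|\xi\|^2$, so both terms are nonnegative. Thus $0\in\Z$, and by \eqref{a2} all points of $\Z$ near $0$ have $\xi_1\le0$.

Define $x(t)$ by
$$\xi_1:=t,\qquad\xi_{j+1}:=C_0\,\xi_j^{\,e^{k-j+1}+1}\quad(1\le j<k),\qquad\sigma:=0,$$
with $\tau$ the solution near $0$ of $\theta(x)=\|\xi\|^2$. Then $x(t)\in\Omega$, $x(t)\to0$, and $\dist(x(t),\Z)\ge t$ for small $t$. By \eqref{b2}, $\psi(x(t))\le C_0\xi_k^{e+1}$, which has the stated order in $t$.
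\end{proof}

\subsection{All regularization parameters at once}

In the preceding examples, distant pieces of $\Omega$ tie in the maximum for the prescribed value of $\rho$. We now let the pieces touch, so that no tuning of $\rho$ is needed.

\begin{theorem}\label{T53}
Let $n\ge6$ and $d\ge4$. There is a problem in $\R^n$ of degree at most $d$, with $\Omega$ compact and $F$ linear and skew-symmetric, such that for every $\rho>0$ we have $\Z=\mathrm{SOL}$ and there is a flat arc of order
$$2+2(d-2)^{(n-4)(n-5)/2}.$$
\end{theorem}

\begin{proof}
Put $k:=n-4\ge2$, $e:=d-2\ge2$ and $D_j:=e^{k-j}$. Write $x=(u_0,\dots,u_{k+1},\lambda,\sigma)$, and use primes for the coordinates of $y$. Let the $u_0$-component of $F(x)$ be $u_{k+1}$, let its $u_{k+1}$-component be $-u_0$, and let the other components vanish. Then
\begin{equation}\label{skew}
\langle F(x),x-y\rangle=u_0u_{k+1}'-u_{k+1}u_0'.
\end{equation}

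{\em Step 1: the constraint set.} Let $\Pi$ be the polytope
$$0\le u_i\le1\ \ (0\le i\le k+1),\qquad u_0\le u_1,\qquad u_{k+1}\le\lambda\le1,\qquad\lambda\le\sigma\le k\lambda.$$
Put $\Omega_0:=\Pi\cap\{\lambda=0\}$. For $1\le j\le k$, let $\Omega_j$ consist of the points of $\Pi$ with $\lambda>0$, $\sigma=j\lambda$ and
\begin{equation}\label{piece}
\lambda\le u_j,\qquad u_{j+1}=\lambda u_j,\qquad u_{i+1}\lambda^{e-1}=u_i^e\quad(j<i\le k).
\end{equation}
On $\Omega_j$ we have $u_{j+1+i}=\lambda u_j^{e^i}$ for $0\le i\le k-j$. In particular, $u_{k+1}=\lambda u_j^{D_j}>0$.

Let $\Omega:=\Omega_0\cup\dots\cup\Omega_k$. Write the conditions \eqref{piece} as inequalities $g\le0$, with $\deg g\le e$ and $|g|\le1$ on $\Pi$. Inside $\Pi$, the set $\Omega$ is defined by
$$(\sigma-j\lambda)(\sigma-(j+1)\lambda)\ge0\qquad(1\le j<k),$$
together with $\lambda^2g\le(\sigma-j\lambda)^2$ for every $j\ge1$ and every constraint $g$ of $\Omega_j$. Indeed, all these inequalities hold when $\lambda=0$. When $\lambda>0$, they force $\sigma/\lambda$ to be an integer $j$ and then impose exactly \eqref{piece}. So $\Omega$ is compact, and the degree is at most $e+2=d$.

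{\em Step 2: the solutions.} We claim that $\Z=\mathrm{SOL}=\{x\in\Omega:u_0=0\}$ for every $\rho>0$. By \eqref{skew}, points with $u_0=0$ are solutions. Let $x\in\Omega$ have $u_0>0$.

If $x\notin\Omega_0$, then $u_{k+1}>0$. Decreasing $u_0$ by a small $\delta>0$ gives $y\in\Omega$ with $\phi(x,y)=u_{k+1}\delta-\frac\rho2\delta^2>0$.

If $x\in\Omega_0$, let $j$ be the largest index with $u_j>0$. Then $1\le j\le k$. For small $\lambda'>0$, take the point $y\in\Omega_j$ with this value of $\lambda'$ and with $u_i'=u_i$ for $i\le j$. Then $\|y-x\|=O(\lambda')$, so
$$\phi(x,y)=u_0u_j^{D_j}\lambda'-O(\lambda'^2)>0.$$
In both cases $\psi(x)>0$, which proves the claim.

{\em Step 3: the arc.} Define $x(t)\in\Omega_0$ by $u_0=u_1:=t$ and $u_{j+1}:=u_j^{D_j}$ for $1\le j<k$. Then $x(t)\to0$, $\dist(x(t),\Z)=t$, and $u_k=t^E$ with $E:=e^{k(k-1)/2}$.

Fix $\rho>0$ and let $t\le\rho/4$. Suppose that $y\in\Omega$ and $\phi(x(t),y)>0$. By \eqref{skew}, $y\in\Omega_j$ for some $j\ge1$. Put $\Delta:=\|y-x(t)\|$, so that $\lambda'\le\Delta$. Then
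$$\frac\rho2\Delta^2<t\lambda'(u_j')^{D_j}\le t\Delta(u_j')^{D_j}.$$
Since $u_j'\le1$, this gives $\Delta\le u_j'/2$. From $u_j'\le u_j+\Delta$ we get $u_j'\le2u_j$, and therefore
\begin{equation}\label{Delta}
\Delta<\frac{2t}\rho(2u_j)^{D_j}.
\end{equation}
If $j<k$, then $u_{j+1}'\le\lambda'\le\Delta$, and hence
$$u_j^{D_j}=u_{j+1}\le u_{j+1}'+\Delta\le2\Delta.$$
This contradicts \eqref{Delta} once $t<\rho\,2^{-D_1-2}$. For such $t$ we must have $j=k$. As $D_k=1$, we conclude that
$$\phi(x(t),y)\le t\Delta u_k'\le\frac8\rho\,t^2u_k^2.$$
Thus $\psi(x(t))\le8\rho^{-1}t^{2+2E}$ for small $t$.
\end{proof}

\begin{remark}
In the last example the classical gap function has a Lipschitz error bound. The set $\Omega_k$ contains a point with $u_0'=0$ and $u_{k+1}'=1$, so for $\rho=0$ formula \eqref{skew} gives $\psi(x)\ge u_0=\dist(x,\mathrm{SOL})$ on $\Omega$. Here the large exponent is caused by the regularization itself, however small $\rho>0$ is.
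\end{remark}

\begin{remark}
Two questions remain open. First, for fixed $n\ge5$, inequality \eqref{main} places the power of $d$ in $\mathscr L(n,d)$ between $(n-3)(n-4)$ and $n(n+3)$; we have not determined its term of order $n$. Second, suppose that (MFCQ) is imposed, or that a single problem must serve for all $\rho>0$. Then Theorems \ref{T41}, \ref{T52} and \ref{T53} show only that the coefficient of $n^2$ lies between $1/2$ and $1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Auchmuty} G.~Auchmuty. Variational principles for variational inequalities. {\em Numer. Funct. Anal. Optim.}, 10:863--874, 1989.

\bibitem{BM} S.~Basu and A.~Mohammad-Nezhad. Improved effective {\L}ojasiewicz inequality and applications. arXiv:2211.10034.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. {\em Algorithms in Real Algebraic Geometry}. Springer, Berlin, second edition, 2006.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. {\em Real Algebraic Geometry}. Springer, Berlin, 1998.

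\bibitem{Clarke} F.~H.~Clarke. Generalized gradients and applications. {\em Trans. Amer. Math. Soc.}, 205:247--262, 1975.

\bibitem{DK} D.~D'Acunto and K.~Kurdyka. Explicit bounds for the {\L}ojasiewicz exponent in the gradient inequality for polynomials. {\em Ann. Polon. Math.}, 87:51--61, 2005.

\bibitem{DP} B.~V.~Dinh and T.~S.~Ph\d{a}m. Error bounds of regularized gap functions for polynomial variational inequalities. arXiv:2003.10327, 2020.

\bibitem{vdD} L.~van den Dries. {\em Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{Ekeland} I.~Ekeland. On the variational principle. {\em J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{Convex} Error bound for convex inequality systems via error-bound residual functions. Preprint, arXiv:2612.36997, 2026.

\bibitem{FP} F.~Facchinei and J.-S.~Pang. {\em Finite-Dimensional Variational Inequalities and Complementarity Problems}, Volumes I and II. Springer, New York, 2003.

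\bibitem{Fukushima} M.~Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. {\em Math. Program.}, 53:99--110, 1992.

\bibitem{JPT} G.~Jeronimo, D.~Perrucci, and E.~Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. {\em SIAM J. Optim.}, 23:241--255, 2013.

\bibitem{Kollar} J.~Koll\'ar. An effective {\L}ojasiewicz inequality for real polynomials. {\em Period. Math. Hungar.}, 38:213--221, 1999.

\bibitem{Kurdyka} K.~Kurdyka. On gradients of functions definable in o-minimal structures. {\em Ann. Inst. Fourier}, 48:769--783, 1998.

\bibitem{LMNP} G.~Li, B.~S.~Mordukhovich, T.~T.~A.~Nghia, and T.~S.~Ph\d{a}m. Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. {\em Math. Program.}, 168:313--346, 2018.

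\bibitem{LMP} G.~Li, B.~S.~Mordukhovich, and T.~S.~Ph\d{a}m. New fractional error bounds for polynomial systems with applications to H\"olderian stability in optimization and spectral theory of tensors. {\em Math. Program.}, 153:333--362, 2015.

\bibitem{LMY} M.~H.~Li, K.~W.~Meng, and X.~Q.~Yang. Kurdyka--{\L}ojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. arXiv:2212.02759.

\bibitem{NgTan} K.~F.~Ng and L.~L.~Tan. Error bounds of regularized gap functions for nonsmooth variational inequality problems. {\em Math. Program.}, 110:405--429, 2007.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets. {\em Variational Analysis}. Springer, Berlin, 1998.

\bibitem{WFM} J.~H.~Wu, M.~Florian, and P.~Marcotte. A general descent framework for the monotone variational inequality problem. {\em Math. Program.}, 61:281--300, 1993.

\end{thebibliography}

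\end{document}
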